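\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The costliest warehouse in stochastic production planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The production planning problem for $N$ goods was solved in closed form in \cite{CCP}, under the assumption that production stops when the inventory leaves a ball. We replace the ball by an arbitrary open set of finite volume, called the warehouse. The inventory starts at its target, costs are not discounted, the production cost is quadratic, and the storage cost is a nondecreasing, locally H\"older function of the distance to the target, positive away from it. We prove that the centered ball is the costliest warehouse, for every volume and every volatility, if and only if the storage cost on each centered sphere is at most twice its mean over the enclosed ball. For the quadratic storage cost of \cite{CCP} this holds exactly when $N\geq 2$. The closed form is then a sharp upper bound for all warehouses of the same volume, and we prove stability with the optimal exponent. For the same cost and $N\geq 4$, the feedback of \cite{CCP} guarantees this bound with no knowledge of the warehouse. Applications to Schr\"odinger equations and to Brownian motion are given.
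\end{abstract}

\section{Introduction}

In stochastic production planning, a factory balances the cost of adjusting its output against the cost of a random inventory. Models with one good were analyzed in \cite{BS} and \cite{FSS}. For $N$ goods, Canepa, Covei and Pirvu \cite{CCP} stop production when the Euclidean norm of the inventory reaches a threshold $R$. They solve the HJB equation by an explicit power series $u$, and find an optimal feedback which is independent of $R$. When the inventory starts at its target and has volatility $\sigma$, the optimal cost is $2\sigma^2\ln u(R)$. Radial symmetry also underlies the explicit solutions of the regime switching model in \cite{C}.

The ball is chosen in \cite{CCP} for tractability. Separate capacities lead instead to boxes, and shared capacities to polytopes. We ask what the radial solution says about these other warehouses. Our answer is that, for $N\geq2$, it describes the worst case: the optimal cost $z(D)$ of any open set $D$ containing the target satisfies
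\begin{equation}
z(D)\leq 2\sigma^2\ln u(R)\qquad\text{whenever }|D|=|B_R|. \label{intro}
\end{equation}
Our main result, Theorem \ref{main}, finds all the nondecreasing radial storage costs $c$, under the mild assumptions of Section \ref{sec2}, for which the corresponding inequality holds for every $\sigma$ and $D$. They are those for which $c(r)$ never exceeds twice the mean of $c(|x|)$ over $B_r$. For $c(r)=r^q$ the condition is $q\leq N$.

Balls are known to be extremal in many exit problems; see \cite{T}, \cite{BLL}, and, for equations with lower order terms, \cite{ALT}. These results use symmetrization, which replaces the running cost by its symmetric \emph{decreasing} rearrangement. A storage cost increases away from the target, so two effects compete. Displacing the ball shortens the expected production run, but it exposes the factory to more expensive inventories. Either effect can win, and (\ref{intro}) can fail for one good.

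The closest earlier work known to us is that of Sakai \cite{S}, which concerns uncontrolled Brownian motion. Extending an inequality of Alexander, Taylor and Ullman \cite{ATU}, he proved that the centered ball maximizes the $m$-th moment of the exit position, at given volume, for $m\leq N+2^{1-N}$. He conjectured that the exact range is $m\leq N+2$. For power costs, this linear problem is the limit of ours as $\sigma\to\infty$. It does not give the sharp bound at any finite $\sigma$ (see Remark \ref{sakai}).

Our proof does not symmetrize the value function. We first bound it by the torsional rigidity of the warehouse for a Schr\"odinger operator. In that functional the storage cost enters with the opposite sign, and rearrangement applies. For the quadratic cost, the method also yields a remainder of order $|D\triangle B_R|^2$ in (\ref{intro}) when $N\geq2$ (Theorem \ref{stab}), and a minimax property of the feedback of \cite{CCP} when $N\geq4$ (Theorem \ref{minimax}). For $c(r)=r^q$ with $q>N$, it shows that the ball is the costliest at large volumes, although it is not at small ones (Theorem \ref{large}).

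The paper is organized as follows. The model is set up in Section \ref{sec2}, and the main results are in Section \ref{sec3}. Section \ref{sec4} draws consequences outside production planning. The proof of the stability estimate is left to an appendix.

\section{The model \label{sec2}}

Let $N\geq1$, and let $w$ be an $N$-dimensional Brownian motion with its augmented natural filtration. As in \cite{CCP}, production and inventory are measured as deviations from their targets. A production rate $p$ is admissible if it is progressively measurable, with locally integrable paths in $\mathbb{R}^N$. The inventory starts at its target and follows
\begin{equation}
dy(t)=p(t)\,dt+\sigma\,dw(t),\qquad y(0)=0, \label{sde}
\end{equation}
where $\sigma>0$.

A \emph{warehouse} is an open set $D\subset\mathbb{R}^N$ with $0\in D$ and $|D|<\infty$. It need not be bounded, connected or smooth. Production stops at
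\[
\tau_D=\inf\{t>0:\ y(t)\notin D\}.
\]
We write $B_r(a)$ for the open ball of center $a$ and radius $r$, and $B_r=B_r(0)$. Given $D$, the number $R$ is always defined by $|B_R|=|D|$. We also set $\omega=N|B_1|$.

The storage cost is $c(|y|)$. Throughout the paper, $c:[0,\infty)\to[0,\infty)$ is nondecreasing, locally H\"older continuous, and positive on $(0,\infty)$. The model of \cite{CCP} has $c(r)=r^2$ and $D=B_R$.

\subsection{The Objective}

The cost of a production rate and the optimal cost of the warehouse are
\[
J(p;D)=E\int_0^{\tau_D}\big(|p(t)|^2+c(|y(t)|)\big)\,dt,\qquad z(D)=\inf_p J(p;D).
\]
We want to know when $z(D)\leq z(B_R)$. The answer involves the condition
\begin{equation}
c(r)\leq\frac{2}{|B_r|}\int_{B_r}c(|x|)\,dx\qquad\text{for all }r>0. \tag{H}\label{H}
\end{equation}
The mean of $|x|^q$ over $B_r$ is $Nr^q/(N+q)$. Hence $r^q$ satisfies (\ref{H}) exactly when $q\leq N$.

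\section{The Methodology \label{sec3}}

We use the same letter for a function of $r$ and for the corresponding radial function of $x$. The HJB equation is
\begin{equation}
\frac{\sigma^2}{2}\Delta\zeta-\frac14|\nabla\zeta|^2+c=0. \label{hjb}
\end{equation}
The logarithmic transformation $\zeta=-2\sigma^2\ln v$ (see \cite{F}, \cite{CCP}) turns it into
\begin{equation}
\Delta v=Vv,\qquad V=c/\sigma^4. \label{lin}
\end{equation}
Let $u\in C^2(\mathbb{R}^N)$ be the radial solution of (\ref{lin}) with $u(0)=1$. It is obtained by successive approximation from
\begin{equation}
u'(r)=r^{1-N}I(r),\qquad I(r)=\int_0^r s^{N-1}V(s)u(s)\,ds, \label{uI}
\end{equation}
and it increases strictly to infinity. For $c(r)=r^2$ it is the series found in \cite{CCP}:
\begin{equation}
u(r)=1+\sum_{j=1}^\infty\frac{1}{j!\,(N+2)(N+6)\cdots(N+4j-2)}\left(\frac{r^2}{2\sigma^2}\right)^{2j}. \label{series}
\end{equation}
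We shall need four more radial functions:
\[
S(r)=\int_1^r\frac{ds}{s^{N-1}u(s)^2},\qquad P(r)=\int_0^r s^{N-1}u(s)\,ds,
\]
\[
K(r)=\int_0^r P(s)S'(s)\,ds,\qquad \Phi(r)=\int_0^r P(s)^2S'(s)\,ds.
\]
Since $\nabla K(x)=x\,u(x)^{-2}\int_0^1s^{N-1}u(sx)\,ds$, we have $K\in C^2(\mathbb{R}^N)$. Put $\mathcal{L}g=\operatorname{div}(u^2\nabla g)$. Then $u^2\nabla S=x/|x|^N$, and
\begin{equation}
\mathcal{L}S=\omega\delta_0,\qquad \mathcal{L}K=u,\qquad \Phi'S'=(K')^2,\qquad \mathcal{L}(g/u)=u(\Delta g-Vg). \label{rules}
\end{equation}

Finally, let $X(D)$ be the space of $\varphi\in H_0^1(D)$, extended by zero, for which
\[
\|\varphi\|_V^2=\int\big(|\nabla\varphi|^2+V\varphi^2\big)\,dx<\infty.
\]
Poincar\'e's inequality holds in sets of finite volume, so $X(D)$ is a Hilbert space on which $\varphi\mapsto\int\varphi$ is continuous. The torsional rigidity of $D$ for $-\Delta+V$ is
\[
T(D)=\max_{\varphi\in X(D)}\mathcal{F}(\varphi),\qquad \mathcal{F}(\varphi)=2\int\varphi\,dx-\|\varphi\|_V^2.
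\]
It is nonnegative and nondecreasing in $D$. The maximizer $W_D$ is the weak solution of $-\Delta W+VW=1$. It is nonnegative because $\mathcal{F}(|\varphi|)\geq\mathcal{F}(\varphi)$, and
\begin{equation}
\mathcal{F}(\varphi)=T(D)-\|\varphi-W_D\|_V^2,\qquad\varphi\in X(D). \label{square}
\end{equation}

\subsection{The Equation in a General Warehouse}

Let $\Omega$ be a bounded warehouse with smooth boundary. Let $\mu_\Omega$ be the $\mathcal{L}$-harmonic measure at the origin. This is the probability measure on $\partial\Omega$ such that $g(0)=\int g\,d\mu_\Omega$ whenever $g\in C^2(\Omega)\cap C(\overline\Omega)$ and $\mathcal{L}g=0$.

Let $h\in C^2(\overline\Omega)$ solve $\mathcal{L}h=0$ in $\Omega$, with $h=S$ on $\partial\Omega$. By the maximum principle, $h$ lies between the extreme values of $S$ on $\partial\Omega$. We may therefore define
\[
\rho=S^{-1}(h)\in C^2(\overline\Omega).
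\]
This function is positive and equals $|x|$ on $\partial\Omega$. It acts as a local radius of the warehouse; for $\Omega=B_r$ it is the constant $r$.

\begin{lemma}\label{identity}
If $f\in C^1[0,\infty)$ and $f(0)=0$, then
\begin{equation}
\omega\int f\,d\mu_\Omega=\int_\Omega u(x)^2\Big[(f'S')(|x|)-(f'S')(\rho)\,|\nabla\rho|^2\Big]dx. \label{id}
\end{equation}
\end{lemma}

\begin{proof}
The function $S-h$ vanishes on $\partial\Omega$, and $\mathcal{L}(S-h)=\omega\delta_0$. By Green's formula, $\omega\mu_\Omega$ has density $u^2\partial_\nu(S-h)$ with respect to surface measure, where $\nu$ is the outer normal. We treat the two terms separately.

Apply the divergence theorem outside $B_\varepsilon$ and let $\varepsilon\to0$. Since $f(0)=0$,
\[
\int_{\partial\Omega}f(|x|)\,u^2\partial_\nu S=\int_\Omega f'(|x|)|x|^{1-N}dx=\int_\Omega u^2(f'S')(|x|)\,dx.
\]
In the other term we replace $|x|$ by $\rho$ on the boundary. As $\mathcal{L}h=0$ and $\nabla h=S'(\rho)\nabla\rho$,
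\[
\int_{\partial\Omega}f(\rho)\,u^2\partial_\nu h=\int_\Omega u^2(f'S')(\rho)|\nabla\rho|^2dx.
\]
Subtraction gives (\ref{id}).
\end{proof}

The choice $f=\Phi$ turns both terms into squares of gradients. Writing a product of derivatives as a square is also the device behind the Stroock--Varopoulos inequality \cite{V}.

\begin{theorem}\label{key}
We have $T(B_r)=\omega\Phi(r)$ for all $r>0$, and every bounded smooth warehouse satisfies
\begin{equation}
\omega\int\Phi\,d\mu_\Omega\leq T(\Omega). \label{keyineq}
\end{equation}
\end{theorem}

\begin{proof}
Let $Z=K(\rho)-K(|x|)$, which vanishes on $\partial\Omega$. By (\ref{id}) and (\ref{rules}),
\begin{align*}
\omega\int\Phi\,d\mu_\Omega&=\int_\Omega u^2\big(|\nabla K|^2-|\nabla K+\nabla Z|^2\big)dx\\
&=\int_\Omega\big(2Z\,\mathcal{L}K-u^2|\nabla Z|^2\big)dx=\int_\Omega\big(2uZ-u^2|\nabla Z|^2\big)dx.
\end{align*}
Now $|\nabla(uZ)|^2=u^2|\nabla Z|^2+\nabla u\cdot\nabla(uZ^2)$, and the last term integrates to $-\int_\Omega Vu^2Z^2$. Hence $\int_\Omega u^2|\nabla Z|^2=\|uZ\|_V^2$, and
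\[
\omega\int\Phi\,d\mu_\Omega=\mathcal{F}(uZ)\leq T(\Omega).
\]
If $\Omega=B_r$, then $\rho\equiv r$, and (\ref{rules}) gives $(-\Delta+V)(uZ)=u^{-1}\mathcal{L}K=1$. Thus
\begin{equation}
W_{B_r}(x)=u(x)\big(K(r)-K(|x|)\big),\qquad x\in B_r, \label{Wball}
\end{equation}
and equality holds in (\ref{keyineq}).
\end{proof}

We can now use rearrangement. For a set $A$ of finite volume, let $A^*$ be the centered ball of the same volume. For $0\leq\varphi\in H_0^1(D)$, let $\varphi^*$ be its symmetric decreasing rearrangement. The P\'olya--Szeg\H{o} inequality (see \cite{PS}, \cite{LL}) states that $\varphi^*\in H_0^1(B_R)$ and $\int|\nabla\varphi^*|^2\leq\int|\nabla\varphi|^2$.

\begin{lemma}\label{rearr}
Let $D$ be a warehouse, $W=W_D$ and $\delta(D)=T(B_R)-T(D)$. Then
\begin{equation}
\delta(D)=\|W^*-W_{B_R}\|_V^2+\int\big(|\nabla W|^2-|\nabla W^*|^2\big)+\int V\big(W^2-(W^*)^2\big), \label{deficit}
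\end{equation}
and the three terms are nonnegative. If $c$ is strictly increasing and $\delta(D)=0$, then $D\subset B_R$.
\end{lemma}

\begin{proof}
Write $\delta(D)=[T(B_R)-\mathcal{F}(W^*)]+[\mathcal{F}(W^*)-\mathcal{F}(W)]$. Then (\ref{deficit}) follows from (\ref{square}) and $\int W=\int W^*$. The second term is nonnegative by the P\'olya--Szeg\H{o} inequality. The third equals
\begin{equation}
\int_0^\infty 2s\left(\int_{\{W>s\}}V\,dx-\int_{\{W^*>s\}}V\,dx\right)ds. \label{layer}
\end{equation}
It is nonnegative because $\int_AV\geq\int_{A^*}V$ for nondecreasing $V$.

If $V$ is strictly increasing, the last inequality is strict unless $A=A^*$ almost everywhere. So $\delta(D)=0$ forces $W=W^*=W_{B_R}$. By (\ref{Wball}) this function is positive in $B_R$. Therefore $|B_R\setminus D|=0$, and so $|D\setminus B_R|=0$. Since $D$ is open, $D\subset B_R$.
\end{proof}

\subsection{Verification}

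For $x\in D$, let $\eta_D^x$ be the exit time of $x+w$ from $D$. It is almost surely finite, since $x+w(t)$ lies in $D$ with probability at most $|D|(2\pi t)^{-N/2}$. Put
\begin{equation}
v_D(x)=E\exp\left(-\frac12\int_0^{\eta_D^x}V(|x+w(t)|)\,dt\right)\in(0,1]. \label{FK}
\end{equation}
Fix bounded smooth warehouses $D_n$ with $\overline{D_n}\subset D_{n+1}$ and $\bigcup_nD_n=D$. By the Feynman--Kac formula, $v_{D_n}$ is the solution in $C^2(\overline{D_n})$ of (\ref{lin}) with boundary value $1$. Along a continuous path, the exit times from $D_n$ increase to the exit time from $D$. Hence $v_{D_n}$ decreases to $v_D$. Interior Schauder estimates show that $v_D\in C^2(D)$ solves (\ref{lin}).

The next lemma is standard for bounded smooth sets. We include the proof because our warehouses are arbitrary.

\begin{lemma}\label{verif}
For every warehouse, $z(D)=-2\sigma^2\ln v_D(0)$, and the feedback $\sigma^2\nabla\ln v_D$ is optimal. In particular, $z(B_R)=2\sigma^2\ln u(R)$.
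\end{lemma}

\begin{proof}
Write $\tau_n=\tau_{D_n}$. If $\zeta\in C^2(\overline{D_n})$ solves (\ref{hjb}), It\^o's formula gives
\begin{equation}
E\int_0^{t\wedge\tau_n}(|p|^2+c)\,ds+E\zeta(y(t\wedge\tau_n))=\zeta(0)+E\int_0^{t\wedge\tau_n}\Big|p+\frac{\nabla\zeta}{2}\Big|^2ds. \label{ito}
\end{equation}

Suppose that $J(p;D)<\infty$. Since $D_n$ is bounded,
\[
E|y(t\wedge\tau_n)|^2=E\int_0^{t\wedge\tau_n}(2y\cdot p+N\sigma^2)\,ds\geq\frac{N\sigma^2}{2}E(t\wedge\tau_n)-C_nJ(p;D),
\]
so $E\tau_n<\infty$. Take $\zeta=-2\sigma^2\ln v_{D_n}$ in (\ref{ito}), and let $t\to\infty$ and then $n\to\infty$. We obtain $J(p;D)\geq-2\sigma^2\ln v_D(0)$.

For the reverse inequality take $\zeta=-2\sigma^2\ln v_D\geq0$. The feedback $p=-\frac12\nabla\zeta(y)$ is locally Lipschitz in $D$, so (\ref{sde}) has a strong solution up to $\tau=\lim\tau_n$. By (\ref{ito}), the expected cost up to each $\tau_n$ is at most $\zeta(0)$. In particular, $\int_0^\tau|p|^2ds<\infty$ almost surely. Setting $p=0$ from time $\tau$ on, we get an admissible rate with $\tau_D=\tau$ and $J(p;D)\leq\zeta(0)$.

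The last assertion follows from $v_{B_R}=u/u(R)$.
\end{proof}

\subsection{The Costliest Warehouse}

Set $\kappa=I/P^2>0$. From (\ref{uI}) and $I'=VP'$ we get
\begin{equation}
\left(\frac1u\right)'=-\kappa\,\Phi',\qquad \kappa'=\frac{P'}{P^3}\,(VP-2I). \label{kappa}
\end{equation}
Regard $1/u$ as a function of $\Phi$. Its excess over the tangent line at $\Phi(R)$ is
\[
G_R(r)=\frac1{u(r)}-\frac1{u(R)}+\kappa(R)\big(\Phi(r)-\Phi(R)\big)=\int_R^r\big(\kappa(R)-\kappa(s)\big)\Phi'(s)\,ds.
\]

\begin{lemma}\label{tangent}
Suppose that $G_R\geq0$ on $(0,\infty)$. Then every warehouse with $|D|=|B_R|$ satisfies
\begin{equation}
z(D)\leq z(B_R)-2\sigma^2\ln\left(1+\frac{u(R)\kappa(R)}{\omega}\,\delta(D)\right)\leq z(B_R). \label{bound}
\end{equation}
If, in addition, $c$ is strictly increasing, then $z(D)=z(B_R)$ if and only if $D\subset B_R$ and $B_R\setminus D$ is polar.
\end{lemma}

\begin{proof}
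By (\ref{rules}), $\mathcal{L}(v_{D_n}/u)=0$. Using $G_R\geq0$, Theorem \ref{key} and $T(D_n)\leq T(D)$, we find
\begin{align*}
v_{D_n}(0)=\int\frac1u\,d\mu_{D_n}&\geq\frac1{u(R)}+\kappa(R)\left(\Phi(R)-\int\Phi\,d\mu_{D_n}\right)\\
&\geq\frac1{u(R)}+\frac{\kappa(R)}{\omega}\,\delta(D).
\end{align*}
Let $n\to\infty$. Lemmas \ref{verif} and \ref{rearr} give (\ref{bound}).

Now let $c$ be strictly increasing. If $z(D)=z(B_R)$, then $\delta(D)=0$, so $D\subset B_R$. For $D\subset B_R$, formula (\ref{FK}) shows that $z(D)=z(B_R)$ if and only if $\eta_D^0=\eta_{B_R}^0$ almost surely. This means that $w$ almost surely avoids $B_R\setminus D$ until it leaves $B_R$, which is equivalent to that set being polar.
\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Let $N\geq1$ and let $c$ be as in Section \ref{sec2}. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\sigma>0$ and every warehouse $D$,
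\[
z(D)\leq z(B_R)=2\sigma^2\ln u(R).
\]
\item[(ii)] The storage cost satisfies (\ref{H}).
\end{itemize}
If these hold and $c$ is strictly increasing, equality in (i) occurs exactly when $D$ is $B_R$ with a polar set removed. If the inequality in (\ref{H}) fails at $r=R$, then some translate of $B_R$ is strictly costlier than $B_R$ for all large $\sigma$.
\end{theorem}

\begin{proof}
Assume (\ref{H}), and fix $\sigma$ and $r$. Let $m$ be the probability measure $Nr^{-N}s^{N-1}ds$ on $[0,r]$. Both $V$ and $u$ are nondecreasing, so Chebyshev's integral inequality gives
\[
\frac{I(r)}{P(r)}=\frac{\int Vu\,dm}{\int u\,dm}\geq\int V\,dm\geq\frac{V(r)}2.
\]
By (\ref{kappa}), $\kappa$ is nonincreasing. Thus $G_R\geq0$ for every $R$, and Lemma \ref{tangent} yields (i) and the equality case.

It remains to prove the last assertion, which also shows that (i) implies (ii). Put
\begin{equation}
A_D=\int_0^{\eta_D^0}c(|w(t)|)\,dt. \label{AD}
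\end{equation}
For bounded $D$ we have $EA_D<\infty$, and Lemma \ref{verif} gives
\begin{equation}
\sigma^2z(D)=-2\sigma^4\ln Ee^{-A_D/(2\sigma^4)}\longrightarrow EA_D\qquad\text{as }\sigma\to\infty. \label{limit}
\end{equation}
Let $f$ be the radial solution of $\Delta f=c$ with $f(0)=0$. Then $EA_D=2Ef(|w(\eta_D^0)|)$, and $Nf'(R)/R$ is the mean of $c$ over $B_R$.

Take $D=B_R(a)$ with $|a|<R$, and put $g(r)=r^{-N}f(r)$. Let $d\theta$ be the uniform probability measure on the unit sphere. The Poisson formula and Taylor's formula give, as $a\to0$,
\begin{align*}
\frac12EA_{B_R(a)}&=(R^2-|a|^2)R^{N-2}\int g(|a+R\theta|)\,d\theta\\
&=(R^2-|a|^2)R^{N-2}\left(g(R)+\frac{|a|^2}{2N}\Delta g(R)+o(|a|^2)\right).
\end{align*}
Since $\Delta g=r^{-N}\big(c-2Nf'/r+2Nf/r^2\big)$, this becomes
\[
EA_{B_R(a)}=EA_{B_R}+\frac{|a|^2}{N}\left(c(R)-\frac2{|B_R|}\int_{B_R}c\,dx\right)+o(|a|^2).
\]
If (\ref{H}) fails at $R$, then $EA_{B_R(a)}>EA_{B_R}$ for some small $a$. By (\ref{limit}), $z(B_R(a))>z(B_R)$ for all large $\sigma$.
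\end{proof}

For the model of \cite{CCP}, a warehouse which is almost the costliest must be close to the centered ball.

\begin{theorem}\label{stab}
Let $c(r)=r^2$ and $N\geq2$, and let $u$ be the series (\ref{series}). There is $\gamma=\gamma(N,\sigma,R)>0$ such that every warehouse with $|D|=|B_R|$ satisfies
\[
z(D)\leq2\sigma^2\ln u(R)-\gamma\,|D\triangle B_R|^2.
\]
The exponent $2$ cannot be lowered.
\end{theorem}

The proof is given in the appendix.

\subsection{Minimax Control}

The optimal feedback of Lemma \ref{verif} depends on $D$, and finding it requires solving a PDE in $N$ variables. The feedback of \cite{CCP},
\[
\overline p(y)=\sigma^2\nabla\ln u(y)=\sigma^2\frac{u'(|y|)}{|y|\,u(|y|)}\,y,
\]
is explicit. With at least four goods, it already achieves the bound of Theorem \ref{main} in every warehouse.

\begin{theorem}\label{minimax}
Let $c(r)=r^2$ and $N\geq4$. For every warehouse $D$ and every admissible $p$,
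\[
J(\overline p;D)\leq J(\overline p;B_R)=2\sigma^2\ln u(R)\leq J(p;B_R).
\]
Thus $\overline p$ minimizes the worst cost over all warehouses of a given volume.
\end{theorem}

\begin{proof}
By Lemma \ref{verif}, only the first inequality needs proof. Under $\overline p$ the inventory has generator $\frac{\sigma^2}2u^{-2}\mathcal{L}$, so its exit law from $D_n$ is $\mu_{D_n}$. This generator maps $2\sigma^2\ln u$ to $|\overline p|^2+c$. Hence
\[
J(\overline p;D_n)=2\sigma^2\int\ln u\,d\mu_{D_n}.
\]
Taking $f(r)=r^N$ in (\ref{id}) and dropping the negative term gives $\int|x|^Nd\mu_{D_n}\leq R^N$.

The coefficients in (\ref{series}) are positive, so $\ln u$ is a convex function of $\ln r$. Therefore $u(sr)/u(r)$ is nonincreasing in $r$ when $0<s<1$. For $N\geq4$ it follows that
\[
\frac{(\ln u)'(r)}{r^{N-1}}=\frac{r^{4-N}}{\sigma^4}\int_0^1s^{N+1}\frac{u(sr)}{u(r)}\,ds
\]
is nonincreasing. So $\ln u$ is an increasing concave function of $r^N$, and Jensen's inequality gives $J(\overline p;D_n)\leq2\sigma^2\ln u(R)$. We let $n\to\infty$ as in the proof of Lemma \ref{verif}.
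\end{proof}

\subsection{Asymptotic Analysis}

For storage costs of power type, (\ref{H}) is not needed when the warehouse is large.

\begin{theorem}\label{large}
Fix $\sigma>0$, and suppose that $c(r)/r^q$ is nonincreasing for some $q>0$. Then there is $R_0$ such that the conclusions of Lemma \ref{tangent} hold for all $R\geq R_0$. If $c(r)=r^q$ with $q>N$, then for every sufficiently small $R$ some translate of $B_R$ is strictly costlier than $B_R$.
\end{theorem}

\begin{proof}
Choose $\lambda\in(0,1)$ with $\lambda^q>1/2$. For $\lambda r\leq s\leq r$, (\ref{uI}) gives $u'(s)\geq\lambda^{N-1}V(\lambda r)u(\lambda r)(s-\lambda r)$. Integrating over this interval shows that $u(\lambda r)/u(r)\to0$ as $r\to\infty$. Consequently
\[
P(\lambda r)=\lambda^N\int_0^rs^{N-1}u(\lambda s)\,ds=o(P(r)).
\]
Thus $P$ grows faster than every power, and $\kappa\leq V/P\to0$. Moreover,
\[
I(r)\geq V(\lambda r)\big(P(r)-P(\lambda r)\big)\geq\lambda^q(1-o(1))V(r)P(r).
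\]
By (\ref{kappa}), $\kappa$ is nonincreasing on some interval $[r_1,\infty)$. Hence $G_R\geq0$ on that interval whenever $R\geq r_1$.

For $r_1\leq r_2\leq R$ we have
\[
\kappa(R)\Phi(R)\leq\kappa(R)\Phi(r_2)+\int_{r_2}^R\kappa\,\Phi'\,ds\leq\kappa(R)\Phi(r_2)+\frac1{u(r_2)}.
\]
Letting $R\to\infty$ and then $r_2\to\infty$ gives $\kappa(R)\Phi(R)\to0$. So, for all large $R$ and all $r\leq r_1$,
\[
G_R(r)\geq\frac1{u(r_1)}-\frac1{u(R)}-\kappa(R)\Phi(R)>0,
\]
and Lemma \ref{tangent} applies.

Finally, let $c(r)=r^q$ with $q>N$. By Brownian scaling in (\ref{FK}), replacing $D$ by $\varepsilon D$ has the same effect on $v_D(0)$ as replacing $\sigma^4$ by $\varepsilon^{-q-2}\sigma^4$. The second assertion therefore follows from the last part of Theorem \ref{main}, applied with $R=1$.
\end{proof}

\section{Other Applications \label{sec4}}

Equation (\ref{lin}) is a stationary Schr\"odinger equation, and it also describes diffusion with absorption. In this setting, Theorem \ref{main} says that the radial solution has the smallest sublevel sets among all positive solutions with the same value at the origin.

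\begin{theorem}
Let $c$ satisfy (\ref{H}), and let $u$ correspond to $\sigma=1$. If $v\in C^2(\mathbb{R}^N)$ is positive, $\Delta v\leq c(|x|)v$ and $v(0)=1$, then
\[
|\{v<s\}|\geq|\{u<s\}|\qquad\text{for all }s>1.
\]
This applies to the harmonic oscillator $c(r)=r^2$ in every dimension $N\geq2$.
\end{theorem}

\begin{proof}
We may assume that $D=\{v<s\}$ has finite volume. The process
\[
v(w(t))\exp\left(-\frac12\int_0^tc(|w(t')|)\,dt'\right)
\]
is a nonnegative supermartingale. Stopping it at $\eta_D^0$ gives $1\geq s\,v_D(0)$. By Theorem \ref{main}, $v_D(0)\geq1/u(R)$. Hence $u(R)\geq s$, that is, $\{u<s\}\subset B_R$.
\end{proof}

Since $\sigma$ is arbitrary, we also obtain a comparison of the laws of the Brownian functionals (\ref{AD}).

\begin{theorem}\label{laplace}
Condition (\ref{H}) holds if and only if
\[
Ee^{-\lambda A_D}\geq Ee^{-\lambda A_{B_R}}\qquad\text{for all }\lambda>0\text{ and all warehouses }D.
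\]
In that case $EA_D^s\leq EA_{B_R}^s$ for $0<s\leq1$, and $EA_D^{-s}\geq EA_{B_R}^{-s}$ for $s>0$.
\end{theorem}

\begin{proof}
The equivalence is Theorem \ref{main} with $\lambda=1/(2\sigma^4)$. For $0<s<1$, integrate $1-e^{-\lambda A}$ against $\lambda^{-1-s}d\lambda$. For $s=1$, divide it by $\lambda$ and let $\lambda\downarrow0$. For the negative moments, integrate $e^{-\lambda A}$ against $\lambda^{s-1}d\lambda$.
\end{proof}

\begin{remark}\label{sakai}
Take $s=1$ and $c(r)=r^N$ in Theorem \ref{laplace}. Dynkin's formula in $D_n$ and Fatou's lemma give $E|w(\eta_D^0)|^{N+2}\leq R^{N+2}$, the endpoint of the range conjectured by Sakai. We record this as a limiting case and claim no priority for it.

This linear inequality bounds only the cost of the rate $p=0$. For $c(r)=r^2$ and $N\geq2$, it gives $z(D)\leq R^4/(2(N+2)\sigma^2)$. The sharp bound $2\sigma^2\ln u(R)$ is strictly smaller. It is also at most $R^2$ for every $\sigma$, by the estimate $u'(r)\leq ru(r)/\sigma^2$ of \cite{CCP}.
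\end{remark}

\section{Appendix}

\subsection{Proof of Theorem \protect\ref{stab}}

Constants $C>0$ depend only on $N$, $\sigma$ and $R$. Write $\delta=\delta(D)$, $W=W_D$ and $U=W_{B_R}$. Condition (\ref{H}) holds, so (\ref{bound}) applies. Since $0\leq\delta\leq T(B_R)$, it gives $\delta\leq C(z(B_R)-z(D))$. It is therefore enough to prove
\begin{equation}
|D\triangle B_R|\leq C\sqrt\delta. \label{goal}
\end{equation}
By Lemma \ref{rearr} we may assume that $\delta>0$.

Let $\mathcal{F}_0$ and $T_0$ denote $\mathcal{F}$ and $T$ with $V$ replaced by zero. For an open set $A$ of finite volume, let $\theta_A$ be the maximizer of $\mathcal{F}_0$ in $H_0^1(A)$. This is the usual torsion function. It is nondecreasing in $A$, and $T_0(A)=\int\theta_A$. We use the Saint-Venant inequality $T_0(A)\leq T_0(A^*)$, together with its quantitative form due to Brasco, De Philippis and Velichkov \cite{BDV}: for $N\geq2$ there is $\gamma_N>0$ such that every such $A$ satisfies
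\begin{equation}
\frac{T_0(A^*)-T_0(A)}{|A|^{(N+2)/N}}\geq\gamma_N\inf_{a\in\mathbb{R}^N}\left(\frac{|A\triangle(a+A^*)|}{|A|}\right)^2. \label{bdv}
\end{equation}

\medskip\noindent\textbf{Step 1: a change of variable.}
By (\ref{Wball}) and (\ref{series}), $U$ is a smooth function of $r^2\in[0,R^2]$. The function $\psi=U'$ satisfies $\psi(0)=0$, $\psi'(0)=-1/N$, $\psi(R)<0$, and
\[
\psi''+\frac{N-1}r\psi'-\left(\frac{N-1}{r^2}+V\right)\psi=V'U>0\qquad\text{in }(0,R).
\]
It cannot have a nonnegative interior maximum, so $\psi<0$ on $(0,R]$. Thus the derivative of $U$ with respect to $r^2$ is negative on $[0,R^2]$. Hence there is a smooth function $\Psi$ on $[0,U(0)]$, with $\Psi(0)=0$ and $\Psi'>0$, such that
\[
\Psi(U)=\theta_{B_R}=\frac{(R^2-|x|^2)_+}{2N}.
\]
Extend $\Psi$ to $[0,\infty)$ by its tangent line at $U(0)$. Then $\Psi'$ is Lipschitz, and $0<\Psi'\leq L$ for a constant $L$.

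\medskip\noindent\textbf{Step 2: $D$ is close to some ball.}
Let $\Theta(s)=\int_0^s(L^2-(\Psi')^2)^{1/2}$. The rearrangement of $\Theta(W)$ is $\Theta(W^*)$. The P\'olya--Szeg\H{o} inequality for this function and (\ref{deficit}) give
\[
\int\big(|\nabla\Psi(W)|^2-|\nabla\Psi(W^*)|^2\big)\leq L^2\int\big(|\nabla W|^2-|\nabla W^*|^2\big)\leq L^2\delta.
\]
As $\nabla U$ is bounded and $\Psi'$ is Lipschitz, (\ref{deficit}) and Poincar\'e's inequality also give
\begin{equation}
\|\nabla(\Psi(W^*)-\theta_{B_R})\|_2\leq L\|\nabla(W^*-U)\|_2+C\|W^*-U\|_2\leq C\sqrt\delta. \label{a1}
\end{equation}
Using (\ref{square}) for $\mathcal{F}_0$ in $B_R$, we get
\[
\mathcal{F}_0(\Psi(W))\geq\mathcal{F}_0(\Psi(W^*))-L^2\delta\geq T_0(B_R)-C\delta.
\]
The same identity in $D$ now yields
\begin{equation}
T_0(B_R)-T_0(D)+\|\nabla(\Psi(W)-\theta_D)\|_2^2\leq C\delta. \label{a2}
\end{equation}
By (\ref{bdv}), there is a ball $B'=B_R(a)$ with
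\begin{equation}
|D\triangle B'|\leq C\sqrt\delta. \label{a3}
\end{equation}

\medskip\noindent\textbf{Step 3: this ball is almost centered.}
By (\ref{a3}) and the Saint-Venant inequality, $T_0(D\cup B')\leq T_0(B_R)+C\sqrt\delta$. The function $\theta_{D\cup B'}$ dominates both $\theta_D$ and $\theta_{B'}$. So, by (\ref{a2}),
\[
\|\theta_D-\theta_{B'}\|_1\leq2T_0(D\cup B')-T_0(D)-T_0(B')\leq C\sqrt\delta.
\]
Together with (\ref{a1}), (\ref{a2}) and Poincar\'e's inequality, this gives
\begin{equation}
\|\Psi(W)-\theta_{B'}\|_1+\|\Psi(W^*)-\theta_{B_R}\|_1\leq C\sqrt\delta. \label{a4}
\end{equation}

Next we use the third term in (\ref{deficit}). Let $A$ have volume $b\leq|B_R|$, and put $d=|A\setminus A^*|=\frac12|A\triangle A^*|$. Since $N\geq2$, the derivative of $\phi(s)=(s/|B_1|)^{2/N}$ has a positive lower bound on $(0,2|B_R|]$. Comparing $A\setminus A^*$ and $A^*\setminus A$ with the two shells of volume $d$ adjacent to $\partial A^*$, we find
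\[
\int_A|x|^2dx-\int_{A^*}|x|^2dx\geq\int_{b-d}^b\big(\phi(s+d)-\phi(s)\big)ds\geq\frac{d^2}C.
\]
Hence (\ref{layer}) implies
\begin{equation}
\int_0^\infty s\,\big|\{W>s\}\triangle\{W^*>s\}\big|^2ds\leq C\delta. \label{a5}
\end{equation}

Let $M=R^2/(2N)$ and $\chi(s)=\min\{(s-M/2)_+,M/2\}$. Put $s_1=\Psi^{-1}(M/2)>0$ and $s_2=\Psi^{-1}(M)$. By (\ref{a5}) and the Cauchy--Schwarz inequality,
\[
\|\chi(\Psi(W))-\chi(\Psi(W^*))\|_1=\int_{s_1}^{s_2}\Psi'(s)\big|\{W>s\}\triangle\{W^*>s\}\big|\,ds\leq C\sqrt\delta.
\]
The function $\chi$ is $1$-Lipschitz. With $r(s)=(R^2-2Ns)^{1/2}$, it follows from (\ref{a4}) that
\[
\int_{M/2}^M|B_{r(s)}(a)\triangle B_{r(s)}|\,ds=\|\chi(\theta_{B'})-\chi(\theta_{B_R})\|_1\leq C\sqrt\delta.
\]
The volume $|B_r(a)\triangle B_r|$ is comparable to $r^{N-1}\min\{|a|,r\}$, with constants depending only on $N$. Therefore $\min\{|a|,R\}\leq C\sqrt\delta$, and so $|B'\triangle B_R|\leq C\sqrt\delta$. With (\ref{a3}), this proves (\ref{goal}).

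\medskip\noindent\textbf{Step 4: the exponent is optimal.}
Let $v^a$ solve $\Delta v^a=\sigma^{-4}|x+a|^2v^a$ in $B_R$, with boundary value $1$. This uniquely solvable linear problem depends smoothly on $a$. Thus
\[
z(B_R(a))=-2\sigma^2\ln v^a(-a)
\]
is smooth near $a=0$, and it is even by symmetry. Hence $z(B_R)-z(B_R(a))=O(|a|^2)$, while $|B_R(a)\triangle B_R|$ is comparable to $|a|$. \qed

\begin{thebibliography}{99}

\bibitem{ATU} H. Alexander, B. A. Taylor and J. L. Ullman, Areas of projections of analytic sets, \emph{Invent. Math.} 16 (1972), 335--341.

\bibitem{ALT} A. Alvino, P.-L. Lions and G. Trombetti, Comparison results for elliptic and parabolic equations via Schwarz symmetrization, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990), 37--65.

\bibitem{BS} A. Bensoussan, S. P. Sethi, R. Vickson and N. Derzko, Stochastic production planning with production constraints, \emph{SIAM J. Control Optim.} 22 (1984), 920--935.

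\bibitem{BLL} H. J. Brascamp, E. H. Lieb and J. M. Luttinger, A general rearrangement inequality for multiple integrals, \emph{J. Funct. Anal.} 17 (1974), 227--237.

\bibitem{BDV} L. Brasco, G. De Philippis and B. Velichkov, Faber--Krahn inequalities in sharp quantitative form, \emph{Duke Math. J.} 164 (2015), 1777--1831.

\bibitem{CCP} E. C. Canepa, D.-P. Covei and T. A. Pirvu, A stochastic production planning problem, arXiv preprint, September 2019.

\bibitem{C} D.-P. Covei, Optimal production planning under macroeconomic regime switches, arXiv:2603.23014 (2026).

\bibitem{F} W. H. Fleming, Exit probabilities and optimal stochastic control, \emph{Appl. Math. Optim.} 4 (1978), 329--346.

\bibitem{FSS} W. H. Fleming, S. P. Sethi and H. M. Soner, An optimal stochastic production planning problem with randomly fluctuating demand, \emph{SIAM J. Control Optim.} 25 (1987), 1494--1502.

\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., American Mathematical Society, 2001.

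\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Isoperimetric Inequalities in Mathematical Physics}, Princeton University Press, 1951.

\bibitem{S} M. Sakai, Isoperimetric inequalities for the least harmonic majorant of $|x|^p$, \emph{Trans. Amer. Math. Soc.} 299 (1987), 431--472.

\bibitem{T} G. Talenti, Elliptic equations and rearrangements, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)} 3 (1976), 697--718.

\bibitem{V} N. Th. Varopoulos, Hardy--Littlewood theory for semigroups, \emph{J. Funct. Anal.} 63 (1985), 240--260.

\end{thebibliography}

\end{document}
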